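# EDPP screening rules with inexact solvers: stable residuals, unstable rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential screening rules discard features using the dual solution found for the previous regularization parameter. A solver only approximates this point, and Ndiaye, Fercoq, Gramfort and Salmon showed that the EDPP rule may then discard an active feature. In this paper we ask what becomes of such a mistake further along the path. The answer depends on how the dual point is formed. With the plain residual, mistakes contract. For the Lasso and the multi-task Lasso, under a non-degeneracy condition on the fit, a small tolerance $\epsilon$ gives an $O(\epsilon)$-solution at every grid point, and the wrongly discarded features have total weight $O(\sqrt\epsilon)$. The constants depend neither on the length of the path, nor on the dimensions or the conditioning of the design. With the usual residual rescaled to be dual feasible, mistakes can grow exponentially. On a grid of ratio $1+h$, one error of size $e^{-\Omega(1/h)}$, followed by exact solves, can make the method return zero on a problem whose solution is far from zero.

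## 1 Introduction

Sparse regression problems are usually solved for a whole grid of regularization parameters. *Safe rules* [2] reduce the cost by removing features that provably vanish at the optimum. Their *sequential* versions reuse the dual solution from the previous grid point. The best known of them is the enhanced dual polytope projection (EDPP) rule of [7]; see also [4, 10].

The safety of these rules requires the previous dual solution to be exact [3]. In [5, Appendix B], EDPP is run on a $3\times2$ design with two approximations of that point. With the plain residual and a loose tolerance, the rule divides by zero. With the residual rescaled to be feasible it behaves better, but one feature is wrongly removed, and the duality gap stalls about 11% above its target.

Later work has avoided the difficulty by changing the rule. One can enlarge the EDPP sphere by a certified amount [5, Appendix C], or use regions that are valid for every feasible point [1, 3, 5, 6, 9]. This leaves open how wrong the original rule can be. The question is global: after one false rejection the solver converges to a wrong point, and the next sphere is built from that point. The possibility of such propagation is noted in [8] and tested numerically for a dome rule. The analysis there assumes a uniform bound on the distance to the true dual path. We know of no earlier result that proves such a bound, or shows that it can fail.

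We do both, and the two dual points of [5] come out in the opposite order. On a geometric grid of ratio $1+h$:

- with the plain residual, errors do not accumulate once the relative tolerance is of order $h^2$, and this order is optimal;
- in the same regime, the discarded features carry weight $O(\sqrt\epsilon)$ in *every* exact solution;
- with the rescaled residual, even a relative tolerance $e^{-\Omega(1/h)}$ can lead to a constant relative error;
- this exponent is optimal up to a factor $\log(1/h)$.

Section 2 describes the procedure and states the results. Section 3 examines the assumptions on two small cases. The proofs are in the supplementary material.

## 2 EDPP with an inexact solver

### 2.1 Model and notations

We write $[p]=\{1,\dots,p\}$. The Euclidean (Frobenius) norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Given observations $Y\in\mathbb R^{n\times q}$ and a design $X=[x^{(1)},\dots,x^{(p)}]\in\mathbb R^{n\times p}$, the multi-task Lasso minimizes
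$$P_\lambda(B)=\tfrac12\|Y-XB\|^2+\lambda\sum_{j=1}^p\|B_{j,:}\|,\qquad B\in\mathbb R^{p\times q}.$$
The Lasso is the case $q=1$, where we write $y$ and $\beta$. Let $\lambda_{\max}=\max_j\|x^{(j)\top}Y\|>0$. For $h\in(0,1]$ we use the grid
$$\lambda_t=\lambda_{\max}(1+h)^{-t},\qquad z_t=Y/\lambda_t,\qquad 0\le t\le T .$$
We denote by $\widehat B_t$ any minimizer of $P_{\lambda_t}$, and by $P_t^\star$ the minimum.

### 2.2 Basic properties

For $A\subset[p]$, let $\Delta_A=\{\theta\in\mathbb R^{n\times q}:\|x^{(j)\top}\theta\|\le1\ \text{for all } j\in A\}$, and let $\Delta=\Delta_{[p]}$. We recall the standard duality relations (see [5, Theorem 2]). If $\theta$ is the projection of $z_t$ onto $\Delta_A$, and $B$ minimizes $P_{\lambda_t}$ among matrices with row support in $A$, then
$$P_{\lambda_t}(B)=\tfrac12\|Y\|^2-\tfrac{\lambda_t^2}2\|z_t-\theta\|^2, \tag{1}$$
$$XB=\lambda_t(z_t-\theta),\qquad x^{(j)\top}\theta=B_{j,:}/\|B_{j,:}\|\ \text{ whenever } B_{j,:}\ne0. \tag{2}$$
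As a projection, $\theta$ satisfies
$$\langle z_t-\theta,\theta'-\theta\rangle\le0\qquad\text{for all }\theta'\in\Delta_A. \tag{3}$$
The true dual solution $\hat\theta_t$ is the projection of $z_t$ onto $\Delta$.

### 2.3 Screening rule description

Set $A_1=[p]$. Step $t\ge2$ receives a dual point $\check\theta=\check\theta_{t-1}$. With $\check u=z_{t-1}-\check\theta$, the EDPP rule [7] computes
$$\alpha=\frac{\langle\check u,z_t-\check\theta\rangle}{\|\check u\|^2},\qquad d=z_t-\check\theta-\alpha\check u,\qquad c=\check\theta+\frac d2,\qquad\rho=\frac{\|d\|}2, \tag{4}$$
and keeps the features
$$A_t=\{j:\|x^{(j)\top}c\|+\rho\|x^{(j)}\|\ge1\}. \tag{5}$$
Note that $d$ is the component of $z_t-z_{t-1}$ orthogonal to $\check u$. If $\check\theta=\hat\theta_{t-1}$, the ball $\mathcal B(c,\rho)$ contains $\hat\theta_t$ and the step is safe [7].

A solver then returns $B_t$, supported in $A_t$. It has *tolerance* $\epsilon$ if $P_{\lambda_t}(B_t)$ is within $\epsilon$ of the minimum over matrices supported in $A_t$. The dual solution of this screened problem is the projection $\theta_t$ of $z_t$ onto $\Delta_{A_t}$. We say that step $t$ *fails* if $\theta_t\notin\Delta$, or equivalently if $\theta_t\ne\hat\theta_t$. Failures are never corrected by re-solving.

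**Choosing the dual point:** With $R_t=Y-XB_t$, the two choices considered in [5] are
$$\text{plain: }\ \check\theta_t=\frac{R_t}{\lambda_t},\qquad\qquad\text{rescaled: }\ \check\theta_t=\frac{R_t}{\max\big(\lambda_t,\max_{j\in[p]}\|x^{(j)\top}R_t\|\big)}. \tag{6}$$
We also consider the *locally rescaled* point, where the maximum runs over $j\in A_t$ only.

By strong convexity of the loss, the plain residual of a solver with tolerance $\epsilon$ satisfies
$$\|\check\theta_t-\theta_t\|\le\sqrt{2\epsilon}/\lambda_t. \tag{7}$$
The locally rescaled point also satisfies (7) when its duality gap for the screened problem is at most $\epsilon$ [5, Theorem 3]. Condition (7) concerns only the problem given to the solver. It assumes nothing about $\hat\theta_t$.

### 2.4 Regular paths

Formula (4) degenerates when the fit vanishes or is parallel to $Y$. We exclude these two situations.

**Definition 1.** For $\sigma\in(0,1]$, the path is *$\sigma$-regular* if, for all $1\le t\le T$,
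$$\sin\angle(Y,X\widehat B_t)\ge\sigma\qquad\text{and}\qquad\|X\widehat B_t\|\ge\sigma h\|Y\|.$$
We then set $\bar\alpha=\max_{1\le t\le T}\big(1+h\langle Y,X\widehat B_t\rangle/\|X\widehat B_t\|^2\big)\in[1,1+1/\sigma]$. This bounds the coefficient $\alpha$ in (4) along an exact run.

**Remark 1.** For unit-norm columns, $\|X\widehat B_t\|\ge\lambda_{\max}-\lambda_t\ge h\lambda_{\max}/2$. The second condition therefore holds if $\lambda_{\max}\ge2\sigma\|Y\|$. Regularity involves neither the eigenvalues of $X$, nor uniqueness of $\widehat B_t$, nor a margin for the inactive features.

### 2.5 The plain residual is stable

We first outline why mistakes die out.

**One failure:** A discarded constraint holds on the whole ball $\mathcal B(c,\rho)$. To be violated at a point close to the ball, it must be almost tangent to the ball there. Since the constraint is symmetric about the origin, this forces the step $\theta_t-\theta_{t-1}$ to make an angle of at most about $45^\circ$ with $d$. At such angles an inherited error is not amplified, to first order.

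**Two failures in a row:** The violated feature is always restored at the next step. It can pass on its error only if the path does not move away from its constraint. This gives a second angle condition, and the two together give a strict contraction.

**Theorem 1.** *For every $\sigma\in(0,1]$ there is $\kappa(\sigma)>0$ with the following property. Assume that the path is $\sigma$-regular, that the solver has tolerance*
$$\epsilon\le\kappa(\sigma)\,h^2\|Y\|^2,$$
*and that the dual points satisfy (7). Then (4) is well defined at every step. For every $1\le t\le T$ and every minimizer $\widehat B_t$,*
$$P_{\lambda_t}(B_t)-P_t^\star\le(1+441\,\bar\alpha^2)\,\epsilon, \tag{8}$$
$$\sum_{j\notin A_t}\|x^{(j)}\|\,\|(\widehat B_t)_{j,:}\|\le63\,\bar\alpha^2\sqrt\epsilon. \tag{9}$$

**Remark 2.** Inequality (9) is a quantitative form of safety, and it does not follow from (8). When two columns are nearly equal, removing the one that carries all the weight hardly changes the objective. Theorem 1 shows that EDPP does not do this.

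### 2.6 The rescaled residual is not stable

Suppose that a wrongly discarded feature has correlation $1+v$. Rescaling then divides the dual point by $1+v$. This moves the next ball towards the origin and also shrinks it. A new feature, with a larger violation, can then be discarded. In the construction below the violation triples at every step.

**Theorem 2.** *There are absolute constants $\kappa_0,h_0>0$ with the following property. For every $h\le h_0$, there are a Lasso problem with unit-norm columns and $n,p=O(1/h)$, an index $T$ with $\lambda_T\ge\lambda_{\max}/2$, and a run of EDPP with the rescaled residual, such that:*

1. *the path is $\frac12$-regular;*
2. *the solver is exact at all steps but one, where the duality gap of the full problem is at most $e^{-\kappa_0/h}\|y\|^2$;*
3. *the final output is $\beta_T=0$, although $P_{\lambda_T}(0)-P^\star_T\ge\|y\|^2/324$.*

Theorem 1 applies to the same problem, so the failure is caused by the rescaling. The growth cannot be much faster than this.

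**Proposition 1.** *Assume that the path is $\sigma$-regular, and that the solver stops with a screened duality gap at most $\epsilon$ at the locally rescaled point. Then EDPP with the rescaled residual satisfies, for all $1\le t\le T$,*
$$P_{\lambda_t}(B_t)-P_t^\star\le\big(C(\sigma)/h\big)^{2T+2}\epsilon .$$

**Remark 3.** If $T$ grid points cover a fixed range of $\lambda$, then $h=\Theta(1/T)$. To guarantee a small fixed relative error on regular paths, the plain residual needs $\Theta(\log T)$ correct digits in the objective. The rescaled residual needs $\Omega(T)$ digits, and $O(T\log T)$ suffice. The repair costs nothing: by Theorem 1, it is enough to restrict the maximum in (6) to the kept features.

## 3 Special cases of interest

Both examples use the plain residual, with $y=(1,1)^\top$ and $h\le1/4$. In both, $\lambda_{\max}=1$. The solver is exact except at the first index $t$ with $\lambda_t\le1/2$.

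### 3.1 One feature: the order $h^2$ is optimal

Let $X=(1,0)^\top$. The solution is $1-\lambda$, and the path is $\frac13$-regular. Let the solver return $\beta_t=1-\lambda_t+h$, whose suboptimality is $h^2\|y\|^2/4$. Then
$$\check\theta_t=(1-h/\lambda_t,\ 1/\lambda_t),\qquad d=(0,\ h/\lambda_t).$$
The test value in (5) is $1-h/(2\lambda_t)<1$. Hence $\beta_{t+1}=0$, with error $(1-\lambda_{t+1})^2/2\ge\|y\|^2/16$.

### 3.2 A fit parallel to the response: regularity is needed

Let $X=I_2$, so that $\hat\theta_t=y$. For any small $\omega>0$, let the solver return the point with $\check\theta_t=(1-\omega)y$. Then $d=0$ and both features are discarded. The next error is at least $\|y\|^2/8$. No positive tolerance suffices for this problem.

## 4 Conclusion

On regular paths, EDPP with the plain or locally rescaled residual corrects its own mistakes, and keeps the accuracy of the solver up to a constant. Rescaling over the discarded features as well, which looks like the cautious choice, can amplify a single error exponentially.

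These are worst-case results, and we have not optimized the constants. The design in Theorem 2 is tuned to the grid and has $\lambda_{\max}=\Theta(h)\|y\|$; we do not claim that it is typical. The logarithmic gap in Remark 3 remains open, as does the case of logistic losses.

# Supplementary Material

## A Proofs

### A.1 Conventions

Put $u_t=z_t-\theta_t$, $\hat u_t=z_t-\hat\theta_t$ and $\eta_t=\|\check\theta_t-\theta_t\|$. The error due to screening is $e_t\ge0$, where
$$e_t^2=\|\hat u_t\|^2-\|u_t\|^2=\|\theta_t-\hat\theta_t\|^2+2\langle u_t,\theta_t-\hat\theta_t\rangle. \tag{10}$$
Both terms on the right are non-negative, the second by (3). By (1),
$$P_{\lambda_t}(B_t)-P_t^\star\le\epsilon+\lambda_t^2e_t^2/2. \tag{11}$$

Throughout Section A the path is $\sigma$-regular. Constants in $O(\cdot)$ depend only on $\sigma$, and $\mu>0$ is sufficiently small in terms of $\sigma$. Step $t\ge2$ is called *accurate* if
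$$e_{t-1}+\eta_{t-1}\le\mu\|z_t-z_{t-1}\|.$$

Multiplying $X$ and the $\lambda_t$ by a common constant only rescales the dual space. When studying an accurate step $t$, we may thus assume that $g=z_t-z_{t-1}=hz_{t-1}$ has norm $1$. Then $\|\hat u_{t-1}\|\ge\sigma$ and $\|\check u-\hat u_{t-1}\|\le\mu$, so $\check u\ne0$. Since $\alpha=1+\langle g,\check u\rangle/\|\check u\|^2$, regularity gives
$$g=d+(\alpha-1)\check u,\qquad d\perp\check u,\qquad\sigma/2\le\|d\|\le1,\qquad1-O(\mu)\le\alpha\le\bar\alpha+O(\mu). \tag{12}$$
Put $a=(\alpha-1-h)\check u$. Then $h\check\theta=d+a$. Moreover $\|h\check\theta\|\le1+\mu$, because $\|\hat\theta_{t-1}\|\le\|z_{t-1}\|$. Hence
$$hc=(1+h/2)d+a,\qquad a\perp d,\qquad\|a\|\le2. \tag{13}$$

The power of a point $w$ with respect to the EDPP sphere is
$$\pi(w)=\|w-c\|^2-\rho^2=\langle w-\check\theta,\ w-\check\theta-d\rangle.$$
By (5), a point with $\pi(w)\le0$ strictly satisfies every discarded constraint. In particular,
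$$w\in\Delta_{A_t}\ \text{ and }\ \pi(w)\le0\quad\Longrightarrow\quad w\in\Delta. \tag{14}$$

Finally, define the unit normal
$$\nu_j(w)=\frac{x^{(j)}x^{(j)\top}w}{\|x^{(j)}\|\,\|x^{(j)\top}w\|}.$$
If $\|x^{(j)\top}w\|=1$ and $\|x^{(j)\top}w'\|\le1$, then $\langle\nu_j(w),w'-w\rangle\le0$. In this notation, (2) gives
$$z_t-\theta=\frac1{\lambda_t}\sum_{j:B_{j,:}\ne0}\|x^{(j)}\|\,\|B_{j,:}\|\,\nu_j(\theta). \tag{15}$$

### A.2 The shape of a failure

**Lemma 1.** *Let step $t$ be accurate, let $j\notin A_t$, and let $\|x^{(j)\top}w\|\ge1$. Assume that $\pi(w)=O(\mu)$ and $\langle a,w-\check\theta\rangle=O(\mu)$. Then*
$$\rho\,\nu_j(w)=w-c+O(\sqrt\mu),\qquad2\|w-\check\theta\|^2\ge\|d\|^2-O(\sqrt\mu).$$

*Proof.* Let $\nu=\nu_j(w)$. Since $j$ is discarded,
$$\langle\nu,w\rangle\ge1/\|x^{(j)}\|>|\langle\nu,c\rangle|+\rho .$$
Thus $\langle\nu,w-c\rangle>\rho$, so $\|w-c-\rho\nu\|^2\le\pi(w)$. This is the first claim.

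We also have $\langle\nu,w\rangle\le\langle\nu,c\rangle+\|w-c\|\le\langle\nu,c\rangle+\rho+O(\mu)$. Comparing with the previous display gives $\langle\nu,c\rangle\ge-O(\mu)$. Multiply by $2h\rho$, and use the first claim and (13):
$$-O(\sqrt\mu)\le\langle2(w-\check\theta)-d,\ hc\rangle=(1+h/2)\big(2\langle w-\check\theta,d\rangle-\|d\|^2\big)+O(\mu).$$
Finally, $\langle w-\check\theta,d\rangle\le\|w-\check\theta\|^2$ because $\pi(w)\ge0$. □

The point $w=\theta_{t-1}$ is within $\mu$ of $\check\theta$. It therefore meets the two $O(\mu)$ assumptions of Lemma 1 and contradicts its second conclusion. Hence an accurate step keeps every $j$ with $\|x^{(j)\top}\theta_{t-1}\|\ge1$. Applying (15) to the screened problem at $t-1$, we obtain
$$\langle u_{t-1},\theta_t-\theta_{t-1}\rangle\le0. \tag{16}$$

**Lemma 2.** *Let step $t$ be accurate, and let $(w_-,w)$ be either $(\theta_{t-1},\theta_t)$ or $(\hat\theta_{t-1},\hat\theta_t)$. Put*
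$$u_-=z_{t-1}-w_-,\quad u=z_t-w,\quad\delta=w-w_-,\quad s=\|\delta\|,\quad\xi=\check\theta-w_- .$$
*Assume that $\|x^{(j)\top}w\|\ge1$ for some $j\notin A_t$. Then $\pi(w)>0$, Lemma 1 applies to $w$, and:*

*(a) the quantities $\pi(w)$, $\langle u_-,\delta\rangle$, $\langle u,\delta\rangle$, $\langle g-\delta,\delta\rangle$, $\langle d-\delta,\delta\rangle$ and $\langle u,w_--\hat\theta_{t-1}\rangle$ are all $O(\mu)$;*

*(b) $\sigma/3\le s\le2$, $\ \|d\|^2\le2s^2+O(\sqrt\mu)$ and $\|d-\delta\|^2\le s^2+O(\sqrt\mu)$;*

*(c) $\pi(w)+\langle u,\delta\rangle\le\big(\sqrt2\,\bar\alpha+O(\sqrt\mu)\big)\,s\,\|\xi\|$.*

*Proof.* In both cases $\|\xi\|\le\mu$ and $u-u_-=g-\delta$. Also $\langle u_-,\delta\rangle\le0$, by (16) or (3). Since $\hat\theta_{t-1}\in\Delta$, relations (3) and (10) give
$$-\langle u,\delta\rangle\le\langle u,w_--\hat\theta_{t-1}\rangle,\qquad|\langle u,w_--\hat\theta_{t-1}\rangle|\le\mu^2/2+(1+s)\mu.$$
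Therefore $s^2-s\le\langle u_--u,\delta\rangle\le\mu^2/2+(1+s)\mu$, and so $s\le2$.

From (4), $u-\alpha u_-=d-\delta+(1-\alpha)\xi$. Substituting in $\pi(w)=\langle\delta-\xi,\delta-\xi-d\rangle$ gives the identity
$$\pi(w)=\alpha\langle u_-,\delta\rangle-\langle u,\delta\rangle+\langle\xi,\ d-\delta-\alpha\delta+\xi\rangle. \tag{17}$$
(For the exact pair and $\xi=0$, this is the variational inequality argument behind the safety proofs of [4, 7].)

Each of the three terms on the right is at most $O(\mu)$. Their sum is positive, because $w$ does not strictly satisfy the discarded constraint $j$. So each term is $O(\mu)$ in absolute value. Since $\langle d-\delta,\delta\rangle=-\pi(w)+O(\mu)$, this proves (a).

Next, $\langle a,w-\check\theta\rangle=(\alpha-1-h)\langle u_--\xi,\delta\rangle-\langle a,\xi\rangle=O(\mu)$. So Lemma 1 applies and gives $\|d\|^2\le2s^2+O(\sqrt\mu)$. With (12) and $\|d-\delta\|^2=\|d\|^2-s^2+O(\mu)$, this proves (b).

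By (a) and (b), $\|d-\delta-\alpha\delta\|^2\le(1+\alpha^2)s^2+O(\sqrt\mu)$. Inserting this in (17) and dropping the non-positive first term proves (c). □

If step $t$ fails, Lemma 2 applies to $(\theta_{t-1},\theta_t)$, and we define
$$E_t=\max\Big(e_t,\ \frac{\pi(\theta_t)}{\|\theta_t-\theta_{t-1}\|}\Big).$$
Otherwise we set $E_t=0$. Thus $e_t\le E_t$ in all cases, and $E_1=0$.

**Lemma 3.** *Let step $t$ be accurate and fail. Write $\delta=\theta_t-\theta_{t-1}$, $s=\|\delta\|$ and $\pi=\pi(\theta_t)$. Let $f\in\Delta$ satisfy $\|f-\theta_{t-1}\|\le\sqrt\mu$. Then $\theta_t+\omega(f-\theta_t)\in\Delta$ for some $\omega=(1+O(\sqrt\mu))\,\pi/s^2$, and*
$$E_t\le\big(1+O(\sqrt\mu)\big)\Big(\frac{|\langle u_t,\theta_{t-1}-f\rangle|}s+\sqrt2\,\bar\alpha\,\eta_{t-1}\Big). \tag{18}$$

*Proof.* Let $b=\theta_t-f=\delta+O(\sqrt\mu)$. We have $2(\theta_t-c)=2\delta-d+O(\mu)$, so Lemma 2(a) gives
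$$\pi(\theta_t-\omega b)=\pi-\omega\big(s^2+O(\sqrt\mu)\big)+\omega^2\|b\|^2 .$$
As $\pi=O(\mu)$, the smaller root of this quadratic is $\omega=(1+O(\sqrt\mu))\pi/s^2\in(0,1)$. The point $\theta_t-\omega b$ lies in $\Delta_{A_t}$ by convexity, hence in $\Delta$ by (14).

Put $G=\langle u_t,b\rangle$, which is non-negative by (3). Comparing $\hat\theta_t$ with this feasible point,
$$e_t^2\le\|u_t+\omega b\|^2-\|u_t\|^2=2\omega G+\omega^2\|b\|^2\le\big(1+O(\sqrt\mu)\big)\frac{(\pi+G)^2}{s^2}.$$
So $E_t\le(1+O(\sqrt\mu))(\pi+G)/s$. Now write $G=\langle u_t,\delta\rangle+\langle u_t,\theta_{t-1}-f\rangle$ and apply Lemma 2(c). □

### A.3 Proof that errors contract

**Proposition 2.** *Let $t\ge1$. Assume that step $t+1$ is accurate, and so is step $t$ if $t\ge2$. Then*
$$E_{t+1}\le\tfrac{13}{14}E_t+\tfrac32\,\bar\alpha\,\eta_t .$$

*Proof.* There is nothing to prove unless step $t+1$ fails. We use the normalization $\|z_t-z_{t-1}\|=1$. Then $z_{t+1}-z_t=\gamma g$ with $\gamma=1+h\in[1,2]$, so the estimates for step $t+1$ change only in their constants.

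Write $\delta'=\theta_{t+1}-\theta_t$ and $s'=\|\delta'\|$. We have $\sqrt{6/7}<13/14$ and $\sqrt2<3/2$. By (18) at step $t+1$, it thus suffices to find $f\in\Delta$, within $\sqrt\mu$ of $\theta_t$, such that
$$\frac{|\langle u_{t+1},\theta_t-f\rangle|}{s'}\le\Big(\sqrt{6/7}+O(\mu^{1/4})\Big)E_t. \tag{19}$$

If step $t$ does not fail, take $f=\theta_t$. Assume now that it fails. Let $\alpha,d,\delta,s,\pi$ refer to step $t$, and $\alpha',d'$ to step $t+1$. Lemma 2(a), at both steps, gives
$$\langle u_t,\delta\rangle,\ \langle u_t,\delta'\rangle,\ \langle u_{t+1},\delta'\rangle=O(\mu),\qquad\langle g,\delta\rangle=s^2+O(\mu),\qquad\gamma\langle g,\delta'\rangle=s'^2+O(\mu). \tag{20}$$

*Case 1: $\langle2\delta-d,\delta'\rangle<-\mu^{1/4}$.* Here the path turns back into the ball of step $t$. Inequality (18) at step $t+1$ with the point $\hat\theta_t$, together with Lemma 2(a), shows that $e_{t+1}=O(\mu)$. Put $b=\hat\theta_{t+1}-\theta_t$. By (10) and (20),
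$$b=\delta'+O(\mu),\qquad\langle u_{t+1},b\rangle=O(\mu).$$
Take $f=\theta_t+\omega b$, with $\omega=2\pi\mu^{-1/4}=O(\mu^{3/4})$. The power of $f$ for the sphere of step $t$ is
$$\pi+\omega\big(\langle2\delta-d,\delta'\rangle+O(\mu^{3/4})\big)\le\pi-\tfrac12\omega\mu^{1/4}=0 .$$
Also $f\in\Delta_{A_t}$ by convexity, so $f\in\Delta$ by (14). The left side of (19) is $O(\omega\mu)=O(\mu^{3/4})E_t$, as required.

*Case 2: $\langle2\delta-d,\delta'\rangle\ge-\mu^{1/4}$.* Put $b=\theta_t-\hat\theta_{t-1}=\delta+O(\mu)$. Lemma 3 at step $t$ provides $f=\theta_t-\omega b\in\Delta$, with $\omega=(1+O(\sqrt\mu))\pi/s^2=O(\mu)$. Define
$$F=\frac{\langle\gamma g-\delta',\delta\rangle}{ss'},\qquad K=\frac{\langle\delta',\delta\rangle}{ss'}.$$
We have $u_{t+1}=u_t+\gamma g-\delta'$, and $\langle u_t,b\rangle=O(\mu)$ by Lemma 2(a). Hence
$$\frac{\langle u_{t+1},\theta_t-f\rangle}{s'}=\big(F+O(\sqrt\mu)\big)\frac\pi s .$$
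Since $\pi/s\le E_t$, it remains to bound $|F|$. We prove two inequalities.

First, $\gamma g=d'+(\alpha'-1)(z_t-\check\theta_t)$ by (12), and $\langle z_t-\check\theta_t,\delta\rangle=O(\mu)$ by (20). So, up to $O(\mu)$, $F$ and $K$ are the inner products of the unit vector $\delta/s$ with $(d'-\delta')/s'$ and $\delta'/s'$. By Lemma 2, these two vectors have inner product $O(\mu)$ and norms at most $1+O(\sqrt\mu)$. Therefore
$$F^2+K^2\le1+O(\sqrt\mu). \tag{21}$$

Second, $d=g-(\alpha-1)\check u$, where $\check u=u_t-g+\delta+O(\mu)$. With (20), this gives
$$\langle2\delta-d,\delta'\rangle=(1+\alpha)\langle\delta,\delta'\rangle-\alpha s'^2/\gamma+O(\mu).$$
As $\alpha\ge1-O(\mu)$, the assumption of Case 2 yields $K\ge s'/(2\gamma s)-O(\mu^{1/4})$. On the other hand, $F+K=\gamma s/s'+O(\mu)$ by (20). Multiplying,
$$2K(F+K)\ge1-O(\mu^{1/4}). \tag{22}$$

Combining (21) and (22) with $2FK\le F^2/2+2K^2$, we get
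$$1-O(\mu^{1/4})\le\tfrac12F^2+4K^2\le4-\tfrac72F^2+O(\sqrt\mu).$$
Hence $F^2\le6/7+O(\mu^{1/4})$, which proves (19). □

### A.4 Proof of Theorem 1

Let $\bar\eta_t=\sqrt{2\epsilon}/\lambda_t$, which increases with $t$. Since $\bar\alpha\le1+1/\sigma$, we can choose $\kappa(\sigma)$ so that $22\bar\alpha\sqrt{2\epsilon}\le\mu h\|Y\|$.

We show by induction that $E_t\le21\bar\alpha\bar\eta_t$ and that all steps are accurate. We have $E_1=0$. If the bound holds at $t$, then
$$e_t+\eta_t\le22\bar\alpha\bar\eta_t\le\mu\|z_{t+1}-z_t\|,$$
so step $t+1$ is accurate. Proposition 2 then gives $E_{t+1}\le(\frac{13}{14}\cdot21+\frac32)\bar\alpha\bar\eta_t\le21\bar\alpha\bar\eta_{t+1}$. Now (8) follows from (11).

Let $W$ be the left side of (9), and assume $W>0$. Then $t\ge2$ and $\hat\theta_t$ saturates a discarded constraint. So Lemma 2 applies to $(\hat\theta_{t-1},\hat\theta_t)$, with $\|\xi\|\le22\bar\alpha\bar\eta_t$. We use its notation and normalization.

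Every $j$ in the support of $\widehat B_t$ satisfies $\langle\nu_j(\hat\theta_t),\delta\rangle\ge0$. If moreover $j\notin A_t$, Lemmas 1 and 2 give
$$\langle\nu_j(\hat\theta_t),\delta\rangle=\frac{\langle2\delta-d,\delta\rangle}{\|d\|}+O(\sqrt\mu)=\frac{s^2}{\|d\|}+O(\sqrt\mu)\ge\frac s{\sqrt2}-O(\sqrt\mu).$$
By (15) and Lemma 2(c),
$$\frac W{\lambda_t}\Big(\frac s{\sqrt2}-O(\sqrt\mu)\Big)\le\langle\hat u_t,\delta\rangle\le\big(\sqrt2\,\bar\alpha+O(\sqrt\mu)\big)\,s\cdot22\bar\alpha\bar\eta_t .$$
Hence $W\le(44\sqrt2+O(\sqrt\mu))\bar\alpha^2\sqrt\epsilon\le63\bar\alpha^2\sqrt\epsilon$. □

### A.5 Proof of Proposition 1

Let $\theta_t^{\rm loc}$ be the locally rescaled point. It is within $\bar\eta_t$ of $\theta_t$, and $\check\theta_t=\theta^{\rm loc}_t/(1+v)$, where $v\ge0$ is the largest violation of a discarded constraint. At $t=1$ we have $v=0$.

At an accurate step, every discarded column has norm below $1/\rho$, and $\rho\ge\sigma h\|z_t\|/8$ by (12). Since $\hat\theta_t$ is feasible, $v\le(\bar\eta_t+e_t)/\rho$. If $\bar\eta_t\le\|z_t\|$, then $\|\theta_t^{\rm loc}\|\le2\|z_t\|$, and so
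$$\eta_t\le\bar\eta_t+\frac{16}{\sigma h}(\bar\eta_t+E_t).$$
With Proposition 2, this gives $E_t+\eta_t\le(C/h)^t\bar\eta_t$ for some $C=C(\sigma)\ge1$, as long as the steps are accurate.

If $(C/h)^T\sqrt{2\epsilon}\le\mu h\|Y\|$, then $\bar\eta_t\le\|z_t\|$ and all steps are accurate by induction, so (11) concludes. Otherwise the trivial bound $P_{\lambda_t}(B_t)-P_t^\star\le\epsilon+\|Y\|^2/2$ gives the claim, after enlarging $C$. □

## B Rescaled EDPP is not stable (Theorem 2)

We first build the trajectory that the solver will follow, and then a design that produces it. By scaling, it is enough for the columns to share a common norm $N$.

Let $y$ be a unit vector and $Z_t=16(1+h)^t$. We will arrange that $\lambda_{\max}=1/16$, so that $z_t=Z_ty$. Fix a small absolute constant $\tau>0$, and let $h$ be sufficiently small in terms of $\tau$. In this section, constants in $O(\cdot)$ are absolute, and $a\simeq b$ means $a=(1+O(\tau))b$. Let $t_0$ be the first index with $Z_{t_0}\ge18$, and set
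$$t_1=t_0+\lceil\tau/h\rceil,\qquad T=t_1+1,\qquad v_t=3^{\,t-T},\qquad s=9h,\qquad N=\frac{3\sqrt2}{4s}.$$
Then $Z_t\simeq18$ for $t_0\le t\le T$. In particular $\lambda_T\ge\lambda_{\max}/2$.

### B.1 The trajectory

For $t_0\le t\le t_1$ we define $\theta_t=a_ty+r_tw_t$, where $w_t$ is a unit vector orthogonal to $y$. We put $u_t=z_t-\theta_t$ and start from
$$a_{t_0}=Z_{t_0}/2+8,\qquad r_{t_0}=Z_{t_0}/2-8.$$

For $t_0<t\le T$, let $\alpha_t,d_t,c_t,\rho_t$ be given by (4) with $\check\theta=\theta_{t-1}$, and let $\bar d_t=d_t/\|d_t\|$. Both $d_t$ and $c_t$ lie in $\operatorname{span}(y,w_{t-1})$. For $t\le t_1$, we place the next point on this sphere:
$$\theta_t=c_t+\rho_t\nu_t,\qquad\nu_t=\chi_t\bar d_t+\sqrt{1-\chi_t^2}\,\zeta_t,\qquad\chi_t=\frac{1+v_t-N\rho_t}{N\langle\bar d_t,c_t\rangle}. \tag{23}$$
Here $\zeta_t$ is a unit vector orthogonal to $y$ and $w_{t-1}$. The choice of $\chi_t$ ensures that
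$$\langle N\nu_t,\theta_t\rangle=1+v_t. \tag{24}$$

The numbers $a_t$, $r_t$ and $\psi_t=\angle(w_{t-1},w_t)$ do not depend on the choice of $\zeta_t$. As long as $(a_{t-1},r_{t-1})=(17,1)+O(\tau)$, formula (4) gives $u_{t-1}=y-w_{t-1}+O(\tau)$ and $d_t=s\,(y+w_{t-1}+O(\tau))$. Hence
$$\rho_t\simeq s/\sqrt2,\qquad N\rho_t\simeq3/4,\qquad\langle\bar d_t,c_t\rangle\simeq18/\sqrt2,\qquad0<\chi_t=O(h).$$
So (23) is well defined, and $\|\theta_t-\theta_{t-1}\|\le\|d_t\|\le Z_t-Z_{t-1}$. Summing these increments shows, by induction, that $(a_t,r_t)=(17,1)+O(\tau)$ throughout. From (23) and $r_t\sin\psi_t=\rho_t\sqrt{1-\chi_t^2}$, we then read
$$Z_t-Z_{t-1}\simeq2s,\qquad a_t-a_{t-1}\simeq\frac s2,\qquad r_t-r_{t-1}\simeq\frac s2,\qquad1-\cos\psi_t\simeq\frac{s^2}4. \tag{25}$$

We now choose the unit vectors $w_t$ by prescribing their inner products:
$$\langle w_{t-1},w_t\rangle=\cos\psi_t,\qquad\langle w_k,w_t\rangle=1-s^2/4\quad\text{for }|k-t|\ge2 .$$
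This Gram matrix equals $(1-\frac{s^2}4)\mathbf 1\mathbf 1^\top+\frac{s^2}4(I+H)$, where $H$ is tridiagonal with entries $O(\tau)$. It is positive definite, so such vectors exist in dimension $O(1/h)$. Taking $\zeta_t=(w_t-\cos\psi_t\,w_{t-1})/\sin\psi_t$ realizes (23). All the $w_t$ are within $O(h)$ of each other, and (25) gives
$$\langle\zeta_t,\theta_k\rangle\simeq\frac{\rho_t}2\quad(k\ne t-1,t),\qquad\|\theta_k-\theta_t\|^2\simeq\frac{(k-t)^2+1}2\,s^2\quad(k\ne t). \tag{26}$$

**Lemma 4.** *For all $t_0\le k,t\le t_1$, we have $\langle u_t,\theta_t-\theta_k\rangle\ge0$.*

*Proof.* The step $\delta_i=\theta_i-\theta_{i-1}=d_i/2+\rho_i\nu_i$ is orthogonal to $u_{i-1}$. It is also orthogonal to $u_i=\alpha_iu_{i-1}+d_i/2-\rho_i\nu_i$. This settles the case $|k-t|\le1$. It also gives
$$\|z_t-\theta_i\|^2-\|z_t-\theta_{i-1}\|^2=\langle\delta_i,\theta_i+\theta_{i-1}-2z_t\rangle=(Z_i+Z_{i-1}-2Z_t)(a_i-a_{i-1}).$$
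Let $j=|k-t|\ge2$. Summing between $t$ and $k$ with (25), where all terms have the same sign,
$$\|z_t-\theta_k\|^2-\|u_t\|^2\simeq\sum_{l=1}^j(2l-1)s^2=j^2s^2 .$$
By (26),
$$2\langle u_t,\theta_t-\theta_k\rangle=\|z_t-\theta_k\|^2-\|u_t\|^2-\|\theta_k-\theta_t\|^2=\Big(\frac{j^2-1}2+O(\tau j^2)\Big)s^2>0.\qquad\square$$

### B.2 The design

Let $m_t=u_t/\langle u_t,\theta_t\rangle=(y-w_{t_0})/16+O(\tau)$. For $t=t_0$ there is no error term. Let $e$ be a unit vector orthogonal to $y$ and to all the $w_t$. The columns of $X$ are
$$m_t^\pm=m_t\pm\sqrt{N^2-\|m_t\|^2}\;e\quad(t_0\le t\le t_1),\qquad x_t=N\nu_t\quad(t_0<t\le t_1).$$
They all have norm $N$, and $n,p=O(1/h)$.

**Correlations:** By Lemma 4, $0<\langle m_t^\pm,\theta_k\rangle\le1$, with equality for $k=t$. By (23), both $N\chi_t\langle\bar d_t,\theta_k\rangle$ and $N\chi_t\langle\bar d_t,z_T\rangle$ equal $1/4+v_t+O(\tau)$. With (26) and $v_t\le1/3$, this gives
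$$0<\langle x_t,\theta_k\rangle\le\tfrac14+\tfrac13+\tfrac38+O(\tau)<1\quad(k\ne t),\qquad0<\langle x_t,z_T\rangle<1. \tag{27}$$
So $\theta_{t_0}\in\Delta$. For $t>t_0$, the point $\theta_t$ violates only the constraint of $x_t$, where its correlation is $1+v_t$ by (24). Moreover, $u_t$ is a positive multiple of $m_t^++m_t^-$. Therefore
$$\text{if step }t\text{ keeps }m_t^\pm\text{ and discards }x_t,\text{ its screened dual solution is }\theta_t. \tag{28}$$

**The value of $\lambda_{\max}$:** We have $\theta_{t_0}-z_0=r_{t_0}(y+w_{t_0})$. By Lemma 4,
$$\langle u_t,\theta_t-z_0\rangle\ge r_{t_0}\langle u_t,y+w_{t_0}\rangle\ge r_{t_0}(Z_t-a_t-r_t).$$
The last factor vanishes at $t_0$ and increases with $t$, by (25). So $0<\langle m_t^\pm,z_0\rangle\le1$, with equality at $t_0$. Together with (27), this shows that $\lambda_{\max}=1/16$.

**Regularity:** The half-space $\{\langle m_{t_0},\cdot\rangle\le1\}$ contains $\Delta$. For $1\le t\le t_0$, the projection of $z_t$ onto it lies on the segment $[z_0,\theta_{t_0}]\subset\Delta$. Hence $z_t-\hat\theta_t=(Z_t/2-8)(y-w_{t_0})$. This vector makes an angle of $45^\circ$ with $y$, and its norm is $(Z_t-16)/\sqrt2\ge hZ_t/2$. For $t_0<t\le T$, non-expansiveness of the projection gives $z_t-\hat\theta_t=y-w_{t_0}+O(\tau)$. The path is thus $\frac12$-regular.

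### B.3 The run

**The only solver error:** The solver is exact before $t_0$, so all steps up to $t_0$ are safe. At $t_0$, where $\hat\theta_{t_0}=\theta_{t_0}$, it returns $(1-\omega)\hat\beta_{t_0}$. The plain residual is then
$$\theta_{t_0}+\omega u_{t_0}=(1-\omega)\theta_{t_0}+\omega z_{t_0}.$$
By (27), it satisfies the constraint of every $x_k$. Since $\langle m_k,u_{t_0}\rangle\simeq1/8$, we can choose $\omega\simeq8v_{t_0}$ so that its largest correlation is exactly $1+v_{t_0}$.

By convexity, the primal objective exceeds its minimum by at most $\omega P_{\lambda_{t_0}}(0)$. The rescaled point is within $O(\omega)$ of $\hat\theta_{t_0}$. So the full duality gap is $O(\omega)=O(3^{-\tau/h})$, which is at most $e^{-\tau/h}$ for small $h$. We take $\kappa_0=\tau$. From now on the solver is exact.

**Propagation:** We show by induction that each step $t\in(t_0,T]$ receives
$$\check\theta=\frac{\theta_{t-1}+\omega_tu_{t-1}}{1+v},\qquad v=v_{t-1},$$
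where $\omega_{t_0+1}=\omega$ and $\omega_t=0$ afterwards. This holds for $t=t_0+1$.

Let $\check c$ and $\check\rho$ be the center and radius computed from this point. The vector $z_{t-1}-\check\theta$ is proportional to $u_{t-1}+v'z_{t-1}$, with $v'=v/(1-\omega_t)$. An EDPP radius is $hZ_{t-1}/2$ times the sine of the angle between this vector and $y$. Adding $v'z_{t-1}$ does not change the component orthogonal to $y$. Hence
$$1+Mv\ \le\ \frac{\rho_t}{\check\rho}=\frac{\|u_{t-1}+v'z_{t-1}\|}{\|u_{t-1}\|}\ \le\ 1+M'v, \tag{29}$$
where
$$M=\frac{\langle u_{t-1},z_{t-1}\rangle}{\|u_{t-1}\|^2}\simeq9,\qquad M'=\frac{\|z_{t-1}\|}{(1-\omega_t)\|u_{t-1}\|}\simeq9\sqrt2 .$$
The test value in (5) of every column $m_k^\pm$ is
$$\frac1{1+v}+N\check\rho+O(\tau). \tag{30}$$

Suppose that $t\le t_1$, so that $v\le1/9$. By (29), the value (30) is at least $\frac9{10}+\frac{3/4}{1+\sqrt2}-O(\tau)>1$. So the columns $m_t^\pm$ are kept.

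Next we test $x_t$. We have $\check c\in\operatorname{span}(y,w_{t-1})$, so $\langle x_t,\check c\rangle=N\chi_t\langle\bar d_t,\check c\rangle>0$. Since $\bar d_t\perp u_{t-1}$ and $\check\rho\le\rho_t/(1+v)$,
$$\langle\bar d_t,\check c\rangle\le\frac{\langle\bar d_t,\theta_{t-1}\rangle}{1+v}+\check\rho\le\frac{\langle\bar d_t,c_t\rangle}{1+v}.$$
By (23), (29) and $v_t=3v$, the test value of $x_t$ is thus at most
$$\frac{1+3v-N\rho_t}{1+v}+\frac{N\rho_t}{1+Mv}=1+\frac v{1+v}\Big(2-\frac{N\rho_t(M-1)}{1+Mv}\Big).$$
The last fraction is at least $3-O(\tau)$. So the test value is below $1$, and $x_t$ is discarded. By (28), the screened dual solution is $\theta_t$. Its largest correlation is $1+v_t$, which completes the induction.

**The last step:** At $t=T$ we have $v=1/3$. By (29), the value (30) is at most $\frac34+\frac3{16}+O(\tau)<1$. So every column $m_k^\pm$ is discarded. By (27), $z_T$ strictly satisfies all the remaining constraints, and therefore $\beta_T=0$.

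Since $\Delta$ lies in the half-space $\{\langle y-w_{t_0},\cdot\rangle\le16\}$, relation (1) gives
$$P_{\lambda_T}(0)-P_T^\star=\frac{\operatorname{dist}(z_T,\Delta)^2}{2Z_T^2}\ge\frac{(Z_T-16)^2}{4Z_T^2}\ge\frac1{324}.\qquad\square$$
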